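# PAC-Bayesian Regret Bounds by Random Repetition and their Application to Model Selection in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that in structured stochastic bandits the logarithm of the size of the model class can be replaced by a PAC-Bayesian complexity, under the square root and without tuning. For every class with decision-estimation coefficient at most $D/\gamma$ and every prior, one algorithm has regret $\tilde O(\sqrt{DT(1+\mathcal C)})$ in all environments of the class, where $\mathcal C$ is the KL complexity of the true environment. Earlier general methods pay linearly for an unknown $\mathcal C$. In particular, we obtain the optimal regret $\tilde O(\sqrt{sdT})$ for linear bandits with unknown sparsity $s$ on any fixed action set. The method is to repeat each action a heavy-tailed number of times. It also describes the achievable regret trade-offs of every class, up to logarithms and the factor $1+\mathcal C$, and it gives a dimension-free, finite-time form of the Graves–Lai bound. With $N$ states of side information and a fixed number of actions, adding $\sqrt N$ to the complexity is necessary and sufficient, up to logarithms.

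## 1 Introduction

A learner that does not know how complex its environment is must select a model while it explores. Seldin et al. (2012) proposed PAC-Bayesian analysis for this task. Their aim was a $\sqrt T$ regret bound with the divergence $KL(\rho\|\mu)$ from a prior in place of the logarithm of the number of hypotheses. Their bounds, and those for bandits with side information (Seldin et al., 2011), grow as $T^{2/3}$.

The $\sqrt T$ rate is now well understood when the complexity is known in advance. For a class $\mathcal F$ of reward functions, Foster et al. (2021) obtain regret of order $T\,\mathrm{dec}_\gamma+\gamma\ln|\mathcal F|$. Here $\gamma$ is a parameter of the algorithm, and the decision-estimation coefficient $\mathrm{dec}_\gamma$ typically has the form $D/\gamma$. A prior replaces $\ln|\mathcal F|$ by the complexity $\mathcal C$ of the true function. But $\gamma$ must be chosen before $\mathcal C$ is known, so the result is $(c+\mathcal C/c)\sqrt{DT}$ for a number $c$ fixed in advance. Corralling (Agarwal et al., 2017) and regret balancing (Pacchiano et al., 2020) have the same linear dependence.

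Foster et al. (2020) asked whether $\sqrt{\mathcal C}$ is attainable in contextual bandits. Marinov and Zimmert (2021) showed that it is not, even in stochastic environments. The same gap appears in sparse linear bandits. There the regret is $\tilde O(\sqrt{sdT})$ when the sparsity $s$ is given (Abbasi-Yadkori et al., 2012). When it is not given, the best guarantee we know of for general action sets is the trade-off above, for example $\tilde O(s\sqrt{dT})$ (Jin et al., 2024).

We prove that the square root is attainable whenever actions can be repeated. The obstacle to tuning $\gamma$ is that the learner cannot see its cumulative estimation error, which is hidden by noise of order $\sqrt T$. We repeat each chosen action a random number $\ell$ of times, with $\mathbb P(\ell\ge x)$ proportional to $1/x$. This costs logarithmic factors, and it exposes a prediction error $\delta$ with probability proportional to $\delta^2$. The number of exposed errors therefore measures the estimation error, and the change of measure inequality bounds that number by $\mathcal C$.

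The ingredients have precedents. Random checks at many scales are used to detect non-stationarity (Auer et al., 2019; Wei and Luo, 2021; Zhang, 2026). Non-adaptive verification of a guess appears in query complexity (Aaronson, 2008). Our weight update is the weighted majority rule (Littlestone and Warmuth, 1994).

The coefficient $D$ cannot in general be adapted to in the same way. Low regret in some environments forces high regret in others (Lattimore, 2015; Zhu and Nowak, 2022). We describe this trade-off for every class by a condition on action sequences chosen without feedback. For a single favoured environment, the condition becomes a linear program of the type introduced by Graves and Lai (1997). Finite-time lower bounds of this type were given by Wu et al. (2015). The general finite-time upper bounds of Wagenmaker and Foster (2023) contain further complexity terms of the class.

Section 2 states the main results, Section 3 treats side information, and Section 4 discusses limitations. The longer proofs are in the appendix.

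## 2 Main Results

We first state a general regret inequality and its converse. We then apply the inequality to model selection and to the regret in a favoured environment.

### 2.1 A PAC-Bayesian Regret Inequality

Let $\mathcal A$ be a finite set of actions. Its size appears in no bound of this section. The learner knows the horizon $T\ge3$ and a nonempty class $\mathcal F\subseteq[0,1]^{\mathcal A}$ that contains the true mean reward function $f$. In round $t$ it plays $A_t$ and observes $R_t=f(A_t)+\xi_t$. Given the past and $A_t$, the noise satisfies $\mathbb E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all $\lambda$. Put
$$\Delta_f(a)=\max_{a'}f(a')-f(a),\qquad \mathrm{Reg}_T(f)=\mathbb E\sum_{t=1}^T\Delta_f(A_t).$$
The notation $O(\cdot)$ hides only universal constants, and $\tilde O(\cdot)$ also hides logarithms.

A prior $\mu$ is any distribution over $[0,1]^{\mathcal A}$. The *complexity* of $f$ is
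$$\mathcal C_\mu(f)=\min_\rho\Big\{KL(\rho\|\mu)+T\,\mathbb E_{g\sim\rho}\|g-f\|_\infty^2\Big\},$$
a form of the index of resolvability of Barron and Cover (1991). It is at most $\ln(1/\mu(\{f\}))$ and at most $T$.

A *reference* is any function $\bar f\in[0,1]^{\mathcal A}$. A *plan* of length $n$ is a random sequence of actions $a_1,\dots,a_n$, drawn without feedback. Given a reference and a plan, define
$$\tau_f=n\wedge\min\Big\{t:\sum_{s\le t}\big(f(a_s)-\bar f(a_s)\big)^2\ge1\Big\},\qquad \mathrm{cost}(f)=\mathbb E\sum_{s\le\tau_f}\Delta_f(a_s).$$
Thus the cost is the regret paid until the plan has collected one unit of information against the reference.

A budget $B:\mathcal F\to[0,\infty)$ is *$n$-verifiable* if every reference has a plan of length $n$ with $\mathrm{cost}(f)\le B(f)$ for all $f\in\mathcal F$. By truncation, such a budget is also verifiable at every shorter length.

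**Algorithm.** The inputs are a prior $\mu$ and budgets $B_1,B_2,\dots$, where $B_i$ is $n_i$-verifiable and $n_i=\lceil T/(i\ln^2T)\rceil$. Set $\Lambda=8\ln T$ and $w(g)=1$ for all $g$. Run the following epochs $i=1,2,\dots$ until $T$ rounds have been played.

1. For each $a$, let $\bar f(a)$ be a median of $g(a)$ under the distribution proportional to $w\mu$.
2. Draw $a_1,\dots,a_{n_i}$ from a plan for $\bar f$ with cost at most $B_i$. Draw independent $U_1,\dots,U_{n_i}$ uniformly from $(0,1)$.
3. For $s=1,\dots,n_i$, play $a_s$ for a *block* of $\ell_s=\lceil72\ln^2T/U_s\rceil$ consecutive rounds. Declare a *surprise* as soon as, for some $n$, the sum of $R_t-\bar f(a_s)$ over the first $n$ rounds of the block exceeds $2\sqrt{\Lambda n}$ in absolute value.
4. A surprise ends the block and the epoch. If the sum is positive, halve $w(g)$ for all $g$ with $g(a_s)\le\bar f(a_s)$. If it is negative, halve $w(g)$ for all $g$ with $g(a_s)\ge\bar f(a_s)$. Without a surprise, the epoch ends when the plan is used up.

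**Theorem 1 (PAC-Bayesian regret inequality).** *For every prior $\mu$ and all $f\in\mathcal F$ simultaneously, the algorithm satisfies*
$$\mathrm{Reg}_T(f)\le1+\sum_{1\le i\le4\mathcal C_\mu(f)+2}\big(72\ln^3T\cdot B_i(f)+1\big).$$

Verifiability is also necessary.

**Theorem 2.** *Let the noise be standard Gaussian and $n\ge2$. If some algorithm has $\mathrm{Reg}_n(f)\le B(f)$ for all $f\in\mathcal F$, then $\lceil2\ln n\rceil(5B+1)$ is $n$-verifiable.*

**Remarks:** Consider any class and any budget $B\ge1$. For $B$ to be an achievable regret bound, $T$-verifiability is necessary up to a factor $O(\ln T)$. It is sufficient up to a factor $O((1+\mathcal C_\mu(f))\ln^3T)$, for a prior of our choice. The gap at $f$ thus depends on the complexity of $f$ alone, however large the rest of the class is. Some dependence on $\mathcal C_\mu(f)$ is unavoidable, as the sparse example below shows.

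### 2.2 Application to Model Selection

The square-loss decision-estimation coefficient (Foster et al., 2021), taken over all references, is
$$\mathrm{dec}_\gamma=\sup_{\bar f}\ \min_{p}\ \sup_{f\in\mathcal F}\ \mathbb E_{a\sim p}\Big[\Delta_f(a)-\gamma\big(f(a)-\bar f(a)\big)^2\Big],$$
where $p$ ranges over distributions on $\mathcal A$. It lies in $[0,1]$. The next theorem allows $\gamma$ to be optimized separately for each environment.

**Theorem 3.** *For every class $\mathcal F$ and prior $\mu$ there is an algorithm such that, for all $f\in\mathcal F$,*
$$\mathrm{Reg}_T(f)=O\Big(\ln^2T\cdot\inf_{\gamma\ge1}\big\{T\,\mathrm{dec}_\gamma+\gamma\,(1+\mathcal C_\mu(f))\ln T\big\}\Big).$$
*If $\mathrm{dec}_\gamma\le D/\gamma$ for some $D\ge1$ and all $\gamma\ge1$, then*
$$\mathrm{Reg}_T(f)=O\Big(\ln^{5/2}T\,\sqrt{DT\,(1+\mathcal C_\mu(f))}\Big).\tag{1}$$

*Proof.* Given $\bar f$ and $\gamma$, draw a plan of length $n$ i.i.d. from the minimizing $p$. The squared differences up to $\tau_f$ sum to at most $2$. Wald's identity therefore gives $\mathrm{cost}(f)\le n\,\mathrm{dec}_\gamma+2\gamma$. Hence the constant budget
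$$B_i=1+\inf_{\gamma\ge1}\{n_i\,\mathrm{dec}_\gamma+2\gamma\}$$
is $n_i$-verifiable.

Let $I=4\mathcal C_\mu(f)+2\le4T+2$. Then $\sum_{i\le I}n_i\le I+O(T/\ln T)$. Consequently $\sum_{i\le I}B_i=O(T\,\mathrm{dec}_\gamma/\ln T+\gamma I)$ for every $\gamma\ge1$, and Theorem 1 gives the first claim.

For (1), take $\gamma^2=DT/((1+\mathcal C_\mu(f))\ln T)$. If this is less than $1$, then (1) follows from $\mathrm{Reg}_T(f)\le T$. ∎

The following lemma is known (Russo and Van Roy, 2016; Foster et al., 2021). We prove it in the appendix because we need it for arbitrary references.

**Lemma 4.** *If $\mathcal A\subset\mathbb R^d$ and every $f\in\mathcal F$ has the form $f(a)=\frac12+\langle\theta,a\rangle$, then $\mathrm{dec}_\gamma\le d/(4\gamma)$ for all $\gamma>0$.*

**Corollary 5.** *Under the assumption of (1), let $\mathcal F_1,\mathcal F_2,\dots\subseteq\mathcal F$, and suppose that $\mathcal F_j$ has a $T^{-1/2}$-cover of size $M_j$ in the supremum norm. One algorithm has, for all $j$ and all $f\in\mathcal F_j$,*
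$$\mathrm{Reg}_T(f)=O\big(\ln^{5/2}T\sqrt{DT\ln(2jM_j)}\big).$$
*In particular, for the linear class of Lemma 4 with $\mathcal A\subset[-1,1]^d$ and $\theta\in[-1,1]^d$, one algorithm has regret*
$$O\big(\ln^{5/2}T\sqrt{sdT\ln(dT)}\big)$$
*for every $s\ge1$ and every $\theta$ with at most $s$ nonzero coordinates.*

*Proof.* Clip the covers to $[0,1]$, and give each element of the $j$-th cover prior mass at least $1/(j(j+1)M_j)$. Then $\mathcal C_\mu(f)\le\ln(j(j+1)M_j)+1$ on $\mathcal F_j$. For $s$-sparse vectors, a grid of spacing $1/(dT)$ gives $M_s\le(d(2dT+1))^s$. ∎

**Remarks:** On some action sets every algorithm has regret $\Omega(\sqrt{sdT})$, even when $s$ is known (Lattimore and Szepesvári, 2020, Section 24.3). So (1) cannot be improved in general, apart from logarithms. The classes need not be nested. One prior can cover sparsity in several bases and low rank at the same time.

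### 2.3 Application to the Regret in a Favoured Environment

Suppose that we require regret at most $b$ on all of $\mathcal F$, and want the smallest possible regret at a given $f_0\in\mathcal F$. For $\varepsilon>0$, let $\mathcal W_\varepsilon$ be the set of allocations $\omega\in[0,\infty)^{\mathcal A}$ that satisfy $\sum_a\omega(a)\le48b/\varepsilon$ and
$$\sum_a\omega(a)\big(f(a)-f_0(a)\big)^2\ge1\quad\text{for all }f\in\mathcal F\text{ with }\max f\ge\max f_0+\varepsilon.$$
Define
$$G=\sup_{\varepsilon\ge6b/T}\ \min_{\omega\in\mathcal W_\varepsilon}\ \sum_a\omega(a)\Delta_{f_0}(a).$$

**Theorem 6.** *Let the noise be standard Gaussian and $b\ge\sqrt T$. Suppose that some algorithm has regret at most $b$ on all of $\mathcal F$. Then every such algorithm has $\mathrm{Reg}_T(f_0)\ge G/8$. Conversely, there is an algorithm with*
$$\mathrm{Reg}_T(f_0)=O\big((G+1)\ln^5T\big)\qquad\text{and}\qquad\sup_{f\in\mathcal F}\mathrm{Reg}_T(f)=O(b\ln^5T).$$

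Each information constraint compares $f_0$ with a single alternative, and yet no union bound over the alternatives is paid. Unlike in the asymptotic theory, the algorithm here depends on $f_0$.

## 3 Towards Bandits with Side Information

With side information the learner cannot repeat an experiment at will, since it does not choose the state. We now determine what this costs.

There are $N$ states and $K$ actions. States are drawn i.i.d. from a known distribution $\nu$. The reward of action $a$ in state $x$ is drawn independently from a fixed distribution on $[0,1]$ with mean $f(x,a)$, and $f$ is arbitrary. Regret is measured against the best action in each state. The prior is now a distribution over $[0,1]^{N\times K}$, and $\mathcal C_\mu$ is defined as before.

**Theorem 7.** *For every prior $\mu$ there is an algorithm such that, for all $f$,*
$$\mathrm{Reg}_T(f)=O\Big(\sqrt{KT\ln T\,\big(\mathcal C_\mu(f)+\sqrt{NK}+\ln T\big)}\Big).$$

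For example, suppose that the states fall into $m$ unknown clusters, with equal mean rewards within each cluster. Let $H$ be the entropy of the cluster proportions. Encoding $m$, the cluster sizes, the assignment and the discretized means gives one prior with $\mathcal C_\mu(f)\le NH+O(mK\ln(NT))$ for all such $f$. For uniform $\nu$, the entropy $H$ is the mutual information between the state and its cluster. This is a $\sqrt T$ analogue, for reward models, of the mutual information bound of Seldin et al. (2011).

For fixed $K$, the additive term in Theorem 7 has the right order.

**Theorem 8.** *Let $K=2$, let $\nu$ be uniform, and let $T\ge\sqrt N$. Suppose that $\alpha,\beta\ge1$ and that every prior admits an algorithm with $\mathrm{Reg}_T(f)\le\alpha\sqrt{T(\mathcal C_\mu(f)+\beta)}$ for all $f$. Then, for a universal constant $c>0$,*
$$\beta\ge\frac{c\sqrt N}{\alpha^6\ln^2(2N)}.$$

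The upper bound combines the reduction to regression of Foster and Rakhlin (2020) with an estimator of squared error in the style of Kong and Valiant (2018) and Foster et al. (2019). The lower bound adapts the construction of Marinov and Zimmert (2021) to a limited number of states.

## 4 Discussion

When actions can be repeated, adapting to the statistical complexity of a stochastic environment costs only logarithmic factors. The remaining trade-offs between environments are already present in plans that use no feedback. Theorems 7 and 8 show how this conclusion weakens as repetition becomes harder.

The results have limitations. Our priors are over reward functions, whereas Seldin et al. (2012) had priors over policies in mind. The bounds hold in expectation, and the algorithm need not be computationally efficient. Corollary 5 does not cover adversarially changing action sets, which the bounds of Abbasi-Yadkori et al. (2012) and Jin et al. (2024) allow.

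We have not determined the best dependence on $K$ in the additive term of Theorem 7. The corresponding term for Markov decision processes, where the learner has partial control over the states it revisits, is also open.

## Appendix A. Proofs

We use the change of measure inequality (Donsker and Varadhan, 1975): for bounded measurable $\phi$,
$$\mathbb E_\rho\phi\le KL(\rho\|\mu)+\ln\mathbb E_\mu e^{\phi}.\tag{2}$$

### A.1 Proof of Theorem 1

Fix $f\in\mathcal F$. Let $\Omega$ be the event that $|\sum_{t\in J}\xi_t|\le\sqrt{\Lambda|J|}$ for every interval $J\subseteq\{1,\dots,T\}$. The sub-Gaussian martingale tail bound and a union bound give
$$\mathbb P(\Omega^c)\le T(T+1)e^{-\Lambda/2}\le1/T.$$

**Lemma 9 (Random repetition).** *Consider an epoch run with any reference $\bar f$ and any plan, and write $\delta_s=f(a_s)-\bar f(a_s)$.*

*(i) On $\Omega$, a surprise after $n$ rounds of block $s$ implies that $n\delta_s^2>\Lambda$ and that the observed sum has the sign of $\delta_s$.*

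*(ii) Let $Q$ be the sum of $\Delta_f(A_t)$ over the epoch. Given the history before the epoch,*
$$\mathbb E[\mathbf 1_\Omega Q]\le72\ln^3T\cdot\mathrm{cost}(f)+1.$$

*Proof.* On $\Omega$ the observed sum is within $\sqrt{\Lambda n}$ of $n\delta_s$. This gives (i). It also shows that a surprise occurs by the $n$-th round of the block whenever $n\delta_s^2>9\Lambda$.

Call step $s$ *decisive* if $U_s<\delta_s^2\ln T$. For such a step, $\ell_s\delta_s^2>72\ln T=9\Lambda$. So on $\Omega$ a decisive block ends in a surprise or at round $T$, and no later step of the plan is played.

Let $E$ be the event that $\sum_{s\le\tau_f}\delta_s^2\ge1$ and no step $s\le\tau_f$ is decisive. Given a plan for which the first condition holds, the second has probability
$$\prod_{s\le\tau_f}(1-\delta_s^2\ln T)_+\le e^{-\ln T}.$$
Hence $\mathbb P(E)\le1/T$. On $\Omega\setminus E$, either some step $s\le\tau_f$ is decisive or $\tau_f$ is the last step of the plan. Therefore
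$$\mathbf 1_\Omega Q\le\sum_{s\le\tau_f}\min(\ell_s,T)\,\Delta_f(a_s)+T\,\mathbf 1_E.$$

The lengths $\ell_s$ are independent of the plan, and $\tau_f$ is a function of the plan. With $M=72\ln^2T$ and $T\ge3$,
$$\mathbb E\min(\ell_s,T)\le1+\int_0^T\min(1,M/x)\,dx\le1+M+M\big(\ln(T/M)\big)_+\le M\ln T.$$
Taking expectations proves (ii). ∎

We now work on $\Omega$ and bound the number $S$ of surprises. Let $e(g)$ be the number of times $w(g)$ is halved. Since $\bar f(a_s)$ is a median, each surprise halves at least half of the total weight. Thus
$$\mathbb E_\mu2^{-e(g)}\le(3/4)^S.$$

Suppose that $w(g)$ is halved after $n$ rounds of block $s$. By Lemma 9(i), $\bar f(a_s)$ lies between $g(a_s)$ and $f(a_s)$. So $n\|g-f\|_\infty^2\ge n\delta_s^2>\Lambda$. The blocks are disjoint, and hence $e(g)\le T\|g-f\|_\infty^2/\Lambda$. Applying (2) to $\phi(g)=-e(g)\ln2$ gives, for every $\rho$,
$$S\ln\tfrac43\le KL(\rho\|\mu)+T\,\mathbb E_\rho\|g-f\|_\infty^2.$$
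Therefore $S\le3.5\,\mathcal C_\mu(f)$.

Next, suppose that $I$ epochs are started. At least $I-1-S$ of them use up their plan without a surprise. Such an epoch $i$ lasts at least $72n_i\ln^2T\ge72T/I$ rounds. So $I-1-S\le I/72$, and
$$I\le\tfrac{72}{71}(S+1)\le4\mathcal C_\mu(f)+2.$$

The right side is deterministic. Sum Lemma 9(ii) over this many epochs, with $Q=0$ for an epoch that is never started. The event $\Omega^c$ adds at most $T\,\mathbb P(\Omega^c)\le1$. ∎

### A.2 Proof of Theorem 2

As in the lower bounds of Foster et al. (2021, 2023), we run the algorithm in the reference environment. Simulate it for $n$ rounds with Gaussian rewards of mean $\bar f$, and let $A_1,\dots,A_n$ be its actions. Put $m=\lceil2\ln n\rceil$. The plan lists each $A_t$ $m$ times in a row and is truncated to length $n$.

Fix $f$. Let $\delta_t=f(A_t)-\bar f(A_t)$ and $V_t=\sum_{s<t}\delta_s^2$. Copies of $A_t$ are charged only if $mV_t<1$, so
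$$\mathrm{cost}(f)\le m\sum_{t=1}^n\mathbb E_{\bar f}\big[\Delta_f(A_t)\mathbf 1\{V_t<1/m\}\big].$$

On the history up to and including $A_t$,
$$\ln\frac{d\mathbb P_{\bar f}}{d\mathbb P_f}=\frac{V_t}2+Z_t,\qquad Z_t=-\sum_{s<t}\delta_s\big(R_s-\bar f(A_s)\big).$$
Since $\mathbb E_{\bar f}\exp(mZ_t-m^2V_t/2)=1$, Markov's inequality gives
$$\mathbb P_{\bar f}(V_t<1/m,\ Z_t>1)\le e^{-m/2}\le1/n.$$
On $\{V_t<1/m,\ Z_t\le1\}$ the likelihood ratio is at most $e^{3/2}<5$. The $t$-th expectation in the cost bound is therefore at most $5\,\mathbb E_f\Delta_f(A_t)+1/n$. Summing over $t$ completes the proof. ∎

### A.3 Proof of Lemma 4

By the minimax theorem, it suffices to find $p$ for each finitely supported distribution of $\theta$. Let $a^*$ be an optimal action for $\theta$, and let $p$ be its distribution. Put $u=\theta-\mathbb E\theta$ and $\Sigma=\mathbb E[a^*a^{*\top}]$. The vector $a^*$ lies in the range of $\Sigma$ almost surely, so
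$$\mathbb E_\theta\mathbb E_{a\sim p}\Delta_f(a)=\mathbb E\langle u,a^*\rangle\le\gamma\,\mathbb E[u^\top\Sigma u]+\frac1{4\gamma}\mathbb E[a^{*\top}\Sigma^+a^*].$$
The last expectation equals the rank of $\Sigma$, which is at most $d$. Finally,
$$\mathbb E[u^\top\Sigma u]=\mathbb E_{a\sim p}\mathrm{Var}_\theta f(a)\le\mathbb E_{a\sim p}\mathbb E_\theta\big(f(a)-\bar f(a)\big)^2.\qquad∎$$

### A.4 Proof of Theorem 6

**Lower bound.** Take an algorithm with regret at most $b$ on $\mathcal F$. For $\varepsilon>1$ the zero allocation is feasible, so let $6b/T\le\varepsilon\le1$. Put $n=\lceil5b/\varepsilon\rceil\le6b/\varepsilon\le T$.

Let $f\in\mathcal F$ satisfy $\max f\ge\max f_0+\varepsilon$. Write $\delta=f-f_0$ and $V=\sum_{t\le n}\delta(A_t)^2$. Under $f$, with probability at least $3/4$ we have $\sum_{t\le n}\Delta_f(A_t)\le4b$. In that case $\sum_{t\le n}\delta(A_t)\ge n\varepsilon-4b\ge b$, and Cauchy–Schwarz gives $V\ge b^2/n\ge1$.

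Let $v=\mathbb E_{f_0}V$. Over the first $n$ rounds, $KL(\mathbb P_{f_0}\|\mathbb P_f)=v/2$. The Markov and Pinsker inequalities give
$$3/4\le\mathbb P_f(V\ge1)\le v+\sqrt v/2,$$
so $v\ge1/8$.

Let $\omega(a)$ be $8$ times the expected number of plays of $a$ in the first $n$ rounds under $f_0$. Then $\omega\in\mathcal W_\varepsilon$ and $\sum_a\omega(a)\Delta_{f_0}(a)\le8\,\mathrm{Reg}_T(f_0)$. This proves the lower bound. It also shows that all the programs are feasible and that $G\le8b$.

**Upper bound.** We construct a plan for the reference $f_0$. For each $\varepsilon_j=2^{-j}\ge6b/T$ with $j\ge0$, let $\omega_j$ be an optimal allocation. Put $L=4\ln T$. Stage $j$ lists each action $a$ an independent $\mathrm{Poisson}(L\omega_j(a))$ number of times. Concatenate the stages in increasing order of $j$, continue with an optimal action of $f_0$, and truncate to length $T$. There are $O(\ln T)$ stages, so
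$$\mathbb E\sum_s\Delta_{f_0}(a_s)=O(G\ln^2T).\tag{3}$$

Fix $f\in\mathcal F$, and put $\delta=f-f_0$ and $\varepsilon=\max f-\max f_0$. Then $\Delta_f=\varepsilon+\Delta_{f_0}-\delta$. By Cauchy–Schwarz, $\sum_{s\le\tau_f}|\delta(a_s)|\le\sqrt{2T}$. Together with (3) and $G\le8b$, this gives
$$\mathrm{cost}(f)\le\varepsilon\,\mathbb E\tau_f+O(b\ln^2T).$$

If $\varepsilon<12b/T$, the first term is at most $12b$. Otherwise choose $j$ with $\varepsilon/2<\varepsilon_j\le\varepsilon$, and let $V$ be the sum of $\delta^2$ over stage $j$ before truncation. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
$$\mathbb P(V<1)\le e\,\mathbb Ee^{-V}=e\exp\Big(-L\sum_a\omega_j(a)\big(1-e^{-\delta(a)^2}\big)\Big)\le e^{1-L/2}\le\frac1T.$$
Hence
$$\mathbb E\tau_f\le1+L\sum_{i\le j}\frac{48b}{\varepsilon_i}\le1+\frac{192Lb}{\varepsilon}.$$
In both cases $\mathrm{cost}(f)=O(b\ln^2T)$.

Run one epoch with this reference and plan. After a surprise, switch to an algorithm with regret at most $b$ on $\mathcal F$. Lemma 9(ii) bounds the regret at every $f$ by $O(b\ln^5T)$. Under $f_0$, Lemma 9(i) excludes a surprise on $\Omega$. So (3) and Lemma 9(ii) give regret $O((G+1)\ln^5T)$. ∎

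### A.5 Proof of Theorem 7

Put $m=\lceil32\ln T\rceil$, $S=\lceil T/(2m+1)\rceil$ and $h=6\sqrt{NK}$. We may assume that $T\ge2m+1$, since otherwise the claim is trivial.

The algorithm runs in phases with parameters $k=2h,4h,8h,\dots$. Each phase discards all earlier data and uses $\gamma=\sqrt{KS/k}$. A phase consists of stages of $2m+1$ rounds. The first round of a stage is used for training, and the other rounds are used for validation.

Write $z=(x,a)$, and let $(Z_s,R_s)$ be the training observation of stage $s$. The prediction $\hat f_s$ is the mean of $g$ under the distribution proportional to
$$\exp\Big(-\tfrac12\sum_{r<s}(g(Z_r)-R_r)^2\Big)\mu(dg).$$
Throughout stage $s$, the action in state $x$ is drawn from the distribution $p_s(\cdot|x)$ given by Lemma 4 for the class $[0,1]^K$ and the reference $\hat f_s(x,\cdot)$. Define
$$q_s(z)=\nu(x)p_s(a|x),\qquad e_s=\sum_zq_s(z)\big(\hat f_s(z)-f(z)\big)^2,\qquad E_n=\sum_{s\le n}e_s.$$
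Each round of the stage has conditional expected regret at most $K/\gamma+\gamma e_s$. For the analysis, we continue every phase for $S$ stages, whether or not the algorithm ends it earlier.

**The error is small.** Let $d_s(g)=(g(Z_s)-R_s)^2-(f(Z_s)-R_s)^2$, and let $\rho$ attain $\mathcal C_\mu(f)$. The map $y\mapsto e^{-(y-R)^2/2}$ is concave on $[0,1]$ for $R\in[0,1]$. Jensen's inequality, telescoping and (2) give
$$\sum_{s\le S}d_s(\hat f_s)\le\sum_{s\le S}\mathbb E_\rho d_s(g)+2KL(\rho\|\mu).\tag{4}$$
We have $|d_s(g)|\le1$. Its conditional mean is $\sum_zq_s(z)(g(z)-f(z))^2$, and its conditional second moment is at most four times that.

We use the following Bernstein inequality (Beygelzimer et al., 2011, proof of Theorem 1). If a martingale $M$ starts at zero, has increments at most $2$, and has cumulative conditional variance $V$, then $\mathbb Ee^{\lambda M-(e-2)\lambda^2V}\le1$ for $\lambda\in[0,1/2]$. Apply it with $\lambda=1/8$ to each side of (4). With probability at least $1-2T^{-3}$,
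$$0.64E_S\le1.36\,T\,\mathbb E_\rho\|g-f\|_\infty^2+2KL(\rho\|\mu)+48\ln T,$$
and hence
$$E_S\le4\mathcal C_\mu(f)+75\ln T.\tag{5}$$

**The error can be estimated.** Fix $n\le S$. Let
$$W(z)=\sum_{s\le n}q_s(z),\qquad \tilde f(z)=\frac1{W(z)}\sum_{s\le n}q_s(z)\hat f_s(z),$$
omitting coordinates with $W(z)=0$. Then
$$E_n=\sum_{s\le n}\sum_zq_s(z)\big(\hat f_s(z)-\tilde f(z)\big)^2+\|u\|_2^2,\qquad u(z)=\sqrt{W(z)}\big(f(z)-\tilde f(z)\big).$$
The learner knows the double sum. Using the $j$-th validation observation $(Z_s^j,R_s^j)$ of each stage, it forms
$$Y^j(z)=W(z)^{-1/2}\sum_{s\le n}\mathbf 1\{Z_s^j=z\}\big(R_s^j-\tilde f(z)\big).$$

Condition on the training data. The vectors $Y^1,\dots,Y^{2m}$ are then i.i.d. with mean $u$. Each is a sum over $s$ of independent vectors, whose second-moment matrices are diagonal and sum to at most the identity. So the covariance $\Sigma$ of $Y^j$ is at most the identity. It follows that $\langle Y^{2j-1},Y^{2j}\rangle$ has mean $\|u\|_2^2$ and variance
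$$2u^\top\Sigma u+\mathrm{tr}\,\Sigma^2\le2\|u\|_2^2+NK.$$
By Chebyshev's inequality, with probability at least $3/4$ its error is at most $2\sqrt{2\|u\|_2^2+NK}\le\|u\|_2^2/2+h$.

Let $\hat E_n$ be the known double sum plus a median of these $m$ inner products. By Hoeffding's inequality, with probability at least $1-e^{-m/8}\ge1-T^{-4}$,
$$|\hat E_n-E_n|\le E_n/2+h.\tag{6}$$

**Summing the phases.** The algorithm ends a phase as soon as $\hat E_n>k$. With probability at least $1-3T^{-2}$, both (5) and (6) hold in all phases and for all $n$. The complementary event contributes at most $1$ to the regret.

On this event, $E_n\le2(k+h)\le3k$ before the last stage of a phase, and that stage adds at most $1$. The conditional expected regrets of the phase therefore sum to at most
$$(2m+1)\big(SK/\gamma+\gamma(3k+1)\big)=O\big(\sqrt{mKTk}\big).$$
No phase with $k\ge\frac32(4\mathcal C_\mu(f)+75\ln T)+h$ is ended by the test. Summing the geometric series over $k$ proves the theorem. ∎

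### A.6 Proof of Theorem 8

Put $\varepsilon=N^{1/4}/\sqrt{200T}<1/8$ and $q=\frac12-\varepsilon$. Action $0$ always pays $\frac12$. Action $1$ pays a Bernoulli reward. Its mean is $q$ under $f_0$, and $q+2\varepsilon\sigma(x)$ under $f_\sigma$, where $\sigma\in\{\pm1\}^N$.

The likelihood ratio of one reward $R$ of action $1$ is $1+\sigma(x)y$, where $y=2\varepsilon(R-q)/(q(1-q))$. Under $f_0$, the variable $y$ has mean zero and variance $\kappa\in[16\varepsilon^2,18\varepsilon^2]$.

Fix an integer $1\le k\le\sqrt N/3$. There is a sample space of at most $(2N)^k$ equally likely sign vectors whose coordinates are uniform and $k$-wise independent. To construct it, take a field of characteristic two with between $N$ and $2N$ elements. Evaluate a random polynomial of degree below $k$ at $N$ distinct points, and keep one bit of each value.

Let $\mu$ put mass $\frac12$ on $f_0$ and spread the rest uniformly over this sample space. Then $\mathcal C_\mu(f_0)\le\ln2$, and $\mathcal C_\mu(f_\sigma)\le2k\ln(2N)$ on the sample space.

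Fix any algorithm. Let $\mathbb P_0$ be its law under $f_0$. Let $\mathbb P_{\rm all}$ and $\mathbb P_k$ be its laws averaged over all sign vectors and over the sample space, respectively. Put $n=\lfloor k/(40\kappa)\rfloor\le T/8$, and let $E$ be the event that action $1$ is chosen more than $n$ times.

**Comparing $\mathbb P_{\rm all}$ with $\mathbb P_0$.** Even if the reward of action $1$ is revealed in every round, the $\chi^2$-divergence is
$$\mathbb E_{\sigma,\sigma'}\big(1+\kappa\langle\sigma,\sigma'\rangle/N\big)^T-1\le e^{\kappa^2T^2/(2N)}-1\le0.0041.$$
The total variation distance is at most half its square root. So $\mathbb P_{\rm all}(E)\le\mathbb P_0(E)+0.04$.

**Comparing $\mathbb P_k$ with $\mathbb P_{\rm all}$.** Stop the history after round $T$ or just before the $(n+1)$-th reward of action $1$, whichever comes first. If necessary, append rounds so that it contains exactly $n$ such rewards. This history determines $E$. Its likelihood ratio under $f_\sigma$, relative to $f_0$, is
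$$\prod_{i\le n}\big(1+\sigma(x_i)y_i\big)=\sum_{J\subseteq\{1,\dots,n\}}\ \prod_{i\in J}\sigma(x_i)y_i.$$

The terms with $|J|\le k$ have the same average under the two distributions of $\sigma$, on every history. For fixed $\sigma$, the terms are orthogonal under $\mathbb P_0$. Indeed, given the past and $x_i$, the variable $y_i$ has mean zero and constant variance $\kappa$. So the sum of the remaining terms has squared norm
$$\sum_{j>k}\binom nj\kappa^j\le\sum_{j\ge2}(e/40)^j<0.01.$$
The two averaged likelihood ratios therefore differ by at most $0.2$ in $L^2(\mathbb P_0)$. This gives $\mathbb P_k(E)\le\mathbb P_{\rm all}(E)+0.1$.

**The trade-off.** Suppose that $\mathrm{Reg}_T(f_0)\le\varepsilon(n+1)/10$. Then $\mathbb P_0(E)\le0.1$, and so $\mathbb P_k(E)\le1/4$. Under $\mathbb P_k$, action $1$ is better by $\varepsilon$ in $T/2$ rounds on average. It is played in at most $n+T/4\le3T/8$ rounds on average. So some $f_\sigma$ in the support has regret at least $\varepsilon T/8$.

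With $c_1=1/600$, we conclude that
$$\mathrm{Reg}_T(f_0)\ge\frac{c_1k\sqrt T}{N^{1/4}}\qquad\text{or}\qquad\max_\sigma\mathrm{Reg}_T(f_\sigma)\ge c_1N^{1/4}\sqrt T,$$
where the maximum is over the sample space. The assumed guarantee then implies
$$2\alpha^2\beta\ge\frac{c_1^2k^2}{\sqrt N}\qquad\text{or}\qquad\alpha^2\big(2k\ln(2N)+\beta\big)\ge c_1^2\sqrt N.$$

Take $k=\lfloor c_1^2\sqrt N/(4\alpha^2\ln(2N))\rfloor$. If $k=0$, the theorem follows from $\beta\ge1$. Otherwise the first alternative gives $\beta\ge c_1^6\sqrt N/(128\alpha^6\ln^2(2N))$, and the second gives $\beta\ge c_1^2\sqrt N/(2\alpha^2)$. ∎
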